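# The Depth–Width Tradeoff of Robust Estimator Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how robust a composition of estimators can be when its stages may be designed freely. A pipeline of depth $d$ and width $s$ processes data in $d$ levels of disjoint groups. Each group passes to the next level $s$ real numbers that depend continuously on its input. Tang and Phillips showed that breakdown points multiply under composition, so that $d$ levels of medians have breakdown point $2^{-d}$. Our main result shows that no design escapes exponential decay, and finds the rate. For real data and large groups, the best breakdown point of a translation equivariant pipeline is $e^{-d/s}$, up to a constant factor and a factor polylogarithmic in $s$ in the exponent. For data in $\mathbb R^p$, the width needed to keep a constant breakdown point is $p+d$, up to logarithmic factors. For monotone pipelines we find the optimum exactly. It is $\frac12\big(\frac{s}{s+1}\big)^{d-1}$, and evenly spaced percentiles attain it.

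## 1 Introduction

Large data sets are seldom handed to a single estimator. Readings are summarized by device, the summaries by site, and those by region, and a decision is made from the last summary. The *breakdown point* [11, 13] of such a process is, informally, the fraction of the raw readings that must be corrupted to move the final answer arbitrarily far.

Tang and Phillips [19] began the general study of this quantity. They proved that, under mild conditions, the breakdown point of a composite estimator is the product of those of its stages. They concluded that long chains of analysis are fragile. They also observed that well matched percentiles beat the product, and left open which combination of percentiles is best. This raises a basic design question: is the fragility a defect of the usual estimators, or of composition itself?

Several earlier results bear on this question.

- Rousseeuw and Bassett [18] computed the exponentially small breakdown point of one design, the iterated median.
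- Quantile summaries [12, 15, 17] lose much less by forwarding many numbers. Greenwald and Khanna [12] obtain rank error $\varepsilon$ on a tree of depth $d$ with $O(d/\varepsilon)$ numbers per message.
- Cormode and Veselý [8] proved a tight lower bound for approximate medians of a stream, for deterministic algorithms that can only store and compare items.
- Frequent items can be summarized with an error that does not grow with the depth at all [2, 7, 16].

These results do not settle the matter. Estimators do arithmetic, so comparison lower bounds do not apply to them. A robust estimator also need not approximate any quantile. It only has to stay near a cluster that holds most of the data. That task resembles finding a frequent item, and one could hope to solve it at every depth with a few numbers. We show that this is impossible.

**Pipelines.** We allow each stage to be an arbitrary continuous map, and limit only the number of real values it outputs. We call this number the *width*. This way of measuring information is standard in distributed computation [1] and approximation theory [10]. Formal definitions are in Subsection 2.1.

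### 1.1 Examples of Pipelines

**Several percentiles.** Each router in a network reports its three quartiles, and a command center combines them. The depth is 2 and the width is 3. Would three other statistics be more robust?

**Location and spread.** Each group of points in $\mathbb R^p$ reports a center and a measure of scale, so the width is $p+1$. The next level can then discount groups that look scattered. How much does this help over many levels?

**Learned summaries.** Each level is a neural network with $s$ outputs. Its messages may have no interpretation at all. Can we still limit the robustness of the result?

### 1.2 Main Results

Let $\beta(d,s,p)$ be the best asymptotic breakdown point of a continuous, translation equivariant pipeline of depth $d$ and width $s$ on $\mathbb R^p$. Put $\lambda(s)=\log_2^2(2s)\cdot\log_2\log_2(4s)$.

- The main result is that, for an absolute constant $c>0$ and all $s\ge 2p-1$,
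$$\tfrac12\exp\Big(-\frac ds\Big)\ \le\ \beta(d,s,p)\ \le\ 2\exp\Big(-\frac{c\,d}{s\,\lambda(s)}\Big).\tag{1}$$
The upper bound holds for all $s$ and $p$ (Theorem 3 in Subsection 2.5).
- The lower bound comes from a new pipeline that forwards one center and several radii (Theorem 1 in Subsection 2.2). Dimension and depth contribute additively to its width. A constant breakdown point is attained with width $p+O(d)$ and requires width $\Omega(p+d/\lambda(d))$ (Corollary 1).
- For monotone pipelines on $\mathbb R$ with widths $s_1,\dots,s_{d-1}$, the optimal breakdown point is exactly
$$\frac12\prod_{j=1}^{d-1}\frac{s_j}{s_j+1}$$
(Theorem 2 in Subsection 2.4). This is a product formula for the best possible design. The percentile scheme that attains it is classical, and its optimality is new.
- In Section 3 we apply these results to the scenarios of [19] and to approximate medians.

## 2 Robustness of Pipelines

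### 2.1 Formal Definitions

A *pipeline* on $\mathbb R^p$ of depth $d$, group sizes $k_1,\dots,k_d$ and widths $s_1,\dots,s_{d-1}$ consists of maps
$$E_j:(\mathbb R^{s_{j-1}})^{k_j}\to\mathbb R^{s_j}\qquad(1\le j\le d),$$
where $s_0=s_d=p$. The level $j$ *message* of a data set of $k_1\cdots k_j$ points is defined by $\Phi_0(x)=x$ and
$$\Phi_j(X_1,\dots,X_{k_j})=E_j\big(\Phi_{j-1}(X_1),\dots,\Phi_{j-1}(X_{k_j})\big).$$
The composite estimator is $E=\Phi_d$, and it acts on $N=k_1\cdots k_d$ points.

The pipeline is *continuous* if $E_1,\dots,E_{d-1}$ are. It is *translation equivariant* if $E(X+t)=E(X)+t$. For $p=1$ it is *monotone* if $E$ is nondecreasing in each data point. The last two conditions concern only $E$, not the individual stages.

**Finite Sample Breakdown Point.** Following [19], $g(E)$ is the largest $m$ such that, for every bounded set $B$, the estimator $E$ is bounded on the data sets with at most $m$ points outside $B$.

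For $p=1$ we also use a stricter notion. Let $\hat g(E)$ be the largest $m<N$ for which there is a constant $G$ with
$$x_{(m+1)}-G\le E(X)\le x_{(N-m)}+G\quad\text{for all }X,\tag{2}$$
where $x_{(1)}\le\dots\le x_{(N)}$ are the sorted data. Thus the estimate must stay near the range of the uncorrupted points. Either quantity is $0$ if no $m$ qualifies.

Clearly $\hat g(E)\le g(E)$. *For monotone, translation equivariant pipelines the two are equal.* Indeed, let $m=g(E)>0$ and raise every point below $x_{(N-m)}$ to that value. This does not decrease $E$, and now all but $m$ points coincide. Hence $E(X)\le x_{(N-m)}+G$, where $G$ bounds $|E|$ on the data sets with at most $m$ nonzero points. The other inequality is symmetric.

**Optimal Asymptotic Breakdown Point.** We define
$$\beta(d,s,p)=\lim_{k\to\infty}\ \sup_E\ \frac{g(E)}N .$$
The supremum is over continuous, translation equivariant pipelines on $\mathbb R^p$ of depth $d$, with all widths equal to $s$ and all group sizes at least $k$. An empty supremum is $0$.

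*Remark 1.* Some regularity is needed for width to have a meaning. With injections $\mathbb R^{k}\to\mathbb R$ as stages, a pipeline of width 1 delivers the whole data set to the last level.

### 2.2 Center–Radius Pipelines, and their Robustness

Our construction lets a scattered group abstain, much as opposing votes cancel in the majority algorithm of Boyer and Moore [7].

**Theorem 1.** *For all $p$, all group sizes and all integers $q_1,\dots,q_{d-1}\ge0$, there is a continuous pipeline on $\mathbb R^p$ with widths $p+q_j$ such that $g(E)\ge m$ whenever*
$$\frac mN<\frac12\prod_{j=1}^{d-1}\frac{2q_j+1}{2q_j+2}.$$
*It is equivariant under translations, orthogonal maps and scalings.*

*Proof.* A message consists of a center $c\in\mathbb R^p$ and radii $r_1,\dots,r_q\ge0$. (To define a stage on all inputs, read negative radii as $0$.) The *readings* of the message from a point $x$ are the $2q+1$ numbers
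$$|c-x|\qquad\text{and}\qquad|c-x|\pm r_l\quad(1\le l\le q).$$
Data points and the final estimate are messages without radii, so $q_0=q_d=0$.

Suppose a stage receives $k$ messages with centers $c_i$ and radii $r_{il}$, having $n$ readings in total, and must output $q$ radii. Its center $c$ is the minimizer of
$$H(x)=\sum_i|x-c_i|+\sum_{i,l}2\big(|x-c_i|-r_{il}\big)_++\frac12\Big(\frac1k\sum_i|x-c_i|^2\Big)^{1/2}.$$
It then sorts the $n$ input readings from $c$, and outputs as its $l$th radius $\rho_l$ the reading of rank $\lceil n(q+1+l)/(2q+2)\rceil$. Fewer than half of the readings are negative, so $\rho_l\ge0$.

The minimizer is unique. If the $c_i$ coincide it is their common value, and otherwise the last term of $H$ is strictly convex. Since $H$ is jointly continuous and its minimizer is locally bounded, $c$ depends continuously on the input. So do the radii. Equivariance is immediate.

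Fix $R>0$. Call an input reading from the origin *large* if it exceeds $R$, and *small* otherwise. Let $\varepsilon n$ be the number of large readings. We claim that
$$\text{at most }(2q+2)\varepsilon\text{ output readings from the origin exceed }(8n+1)R.\tag{3}$$

*Case $\varepsilon<1/2$.* Each term of the first sum in $H$ corresponds to one reading, and each term of the second sum to two. Suppose a term has $a$ small and $b$ large readings. As $x$ goes from $0$ to $c$, the term changes by at least $(a-b)|c|-2aR$. This follows from the triangle inequality in each of the five cases $(a,b)=(1,0),(0,1),(2,0),(1,1),(0,2)$. The last term of $H$ is $\frac12$-Lipschitz, and small readings outnumber large ones. Therefore
$$0\ge H(c)-H(0)\ge \tfrac12|c|-2nR,$$
and $|c|\le4nR$.

So only an output reading $|c|+\rho_l$ can exceed $(8n+1)R$, and then $\rho_l>(4n+1)R$. At least $n(q+1-l)/(2q+2)$ input readings from $c$ are at least $\rho_l$, and all of these are large when taken from the origin. Hence $q+1-l\le(2q+2)\varepsilon$. This holds for at most $(2q+2)\varepsilon$ values of $l$.

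*Case $\varepsilon\ge1/2$.* If the reading $|c_i|+t$ is small, then the reading $|c_i-c|-t$ from $c$ is at least $|c|-R$. So at most $\varepsilon n$ readings from $c$ are below $|c|-R$. Consequently $|c|-\rho_l>R$ implies $q+1+l\le(2q+2)\varepsilon$. This holds for at most $(2q+2)\varepsilon-(q+1)$ values of $l$. There are only $q+1$ other output readings, so (3) follows.

Now suppose at most $m$ data points lie outside a fixed ball about the origin. Apply (3) to every group, level by level. At level $j$ the threshold grows by a factor independent of the data, and the fraction of readings above the threshold grows by a factor at most $(2q_j+2)/(2q_j+1)$. At level $d$ this fraction is below $1$. The only reading there is $|E(X)|$, which is therefore bounded. ∎

### 2.3 What a Message Can Hide

For the upper bounds we track which data sets are consistent with one message. We use Ramsey's theorem to remove all dependence on the actual positions of the data, an idea that goes back to Yao [20]. We treat two cases together.

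- In the **line case**, $p=1$ and $m=\hat g(E)>0$. The index set is $I=\{1,2,\dots\}$, and $I_n=\{1,\dots,n\}$. An *embedding* is a strictly increasing map.
- In the **tree case**, $E$ is translation equivariant, $m=g(E)>0$, and we only use data on the first coordinate axis. The index set $I$ consists of all finite binary words, and $I_n$ of those of length less than $n$. An *embedding* is a map $f$ such that $f(v0)$ begins with $f(v)0$ and $f(v1)$ begins with $f(v)1$.

Besides the Borsuk–Ulam theorem, we use two known results.

**Fact A** (Ramsey in the line case; Deuber [9] in the tree case, see also [6]). *For all $n\le n'$ and $r$ there is an $M$ with the following property. For every $r$-coloring of the embeddings $I_n\to I_M$, there is an embedding $f:I_{n'}\to I_M$ such that all the maps $f\circ f'$, with $f':I_n\to I_{n'}$ an embedding, have the same color.*

**Fact B** (Alagalingam [3, Theorem 1.4]). *Every continuous map from the torus $T^r$ to $\mathbb R^s$ has a fiber $C$ for which the restriction $H^1(T^r;\mathbb Z)\to H^1(C;\mathbb Z)$ in Čech cohomology has rank at least $r-s$.*

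For $J\subseteq\{1,\dots,r\}$, call a nonempty set $C\subseteq[0,1]^r$ *full outside $J$* if its projection to each coordinate $i\notin J$ is all of $[0,1]$. Fact B implies that
$$\text{every continuous map }[0,1]^r\to\mathbb R^s\text{ has a fiber that is full outside some }J\text{ with }|J|\le s.\tag{4}$$
To see this, precompose with a product of continuous surjections $S^1\to[0,1]$. If the projection of a fiber to the $i$th circle misses a point, then the $i$th generator of $H^1(T^r;\mathbb Z)$ vanishes on that fiber.

**Tests.** Two sets $B,B'\subseteq\mathbb R$ *conflict* if $E(X)\ne E(X')$ whenever $X$ has at most $m$ points outside $B$ and $X'$ has at most $m$ points outside $B'$. Subsets of conflicting sets also conflict.

In the line case, fix $L>2|G|$ with $G$ from (2). A *test system* on $I_M$ is given by numbers $\theta_1<\dots<\theta_M$ with gaps at least $L$. Index $t$ carries the two test sets $[\theta_t+L,\infty)$ and $(-\infty,\theta_t]$. They conflict by (2).

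In the tree case, a test system on $I_M$ assigns to each word $v$ a nonempty bounded interval $B_v$, such that $B_{v0}$ and $B_{v1}$ are conflicting subsets of $B_v$. Such systems exist for every $M$. Indeed, by equivariance and the definition of $g(E)$, two sufficiently distant translates of a bounded interval conflict. So we can place two distant translates of a system on $I_{M-1}$ inside one interval.

In both cases, composing a test system with an embedding gives a test system.

**Profiles.** A *profile* $u$ assigns a number in $[0,1]$ to each test set. So $u(t)\in[0,1]^2$ in the line case and $u(v)\in[0,1]$ in the tree case. Inequalities and suprema of profiles are taken coordinatewise.

A level $j$ message $\mu$ *realizes* $u$ if, for each test set, some data set with message $\mu$ has at least the assigned fraction of its points in that set. The data set may depend on the test set, so a large profile describes an ambiguous message.

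Let $\mathcal D$ be the family of *point profiles* on $I$. In the line case, these equal $(1,0)$ on an initial segment, possibly empty or infinite, and $(0,1)$ afterwards. In the tree case, they are the indicator functions of the infinite branches. On any test system, the restriction of a point profile is realized at level $0$ by a single data point.

A profile $w$ on $I$ *covers $u$ to precision $n$* if there is an embedding $f:I_n\to I$ with $w\circ f\ge u-1/n$ on $I_n$. It covers a family if it covers each member. A *mixture* of a family $\mathcal F$ is a map
$$F(z)=\sum_{i=1}^R\alpha_i(z)\,u_i$$
on a compact metric space, where $u_1,\dots,u_R\in\mathcal F$ and the weights $\alpha_i(z)\ge0$ are continuous and sum to $1$.

**Lemma 1.** *In either case, consider a sequence of continuous pipelines with fixed depth and widths, in which all group sizes tend to infinity and $m/N\to\beta>0$. There are families $\mathcal P_0,\dots,\mathcal P_d$ of profiles on $I$ with the following properties.*

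*(a) If for every $n$ some member of $\mathcal P_j$ covers $u$ to precision $n$, then $u\in\mathcal P_j$.*

*(b) $\mathcal D\subseteq\mathcal P_0$, and $\operatorname{conv}\mathcal P_{j-1}\subseteq\mathcal P_j$ for $1\le j\le d$.*

*(c) If $1\le j<d$ and $F$ is a mixture of $\mathcal P_{j-1}$ on the sphere $\{z\in\mathbb R^{s_j+1}:\sum_i|z_i|=1\}$, then $\max(F(z),F(-z))\in\mathcal P_j$ for some $z$.*

*(d) If $1\le j<d$ and $F$ is a mixture of $\mathcal P_{j-1}$ on $[0,1]^r$, then $\sup_CF\in\mathcal P_j$ for some $C$ that is full outside a set of size at most $s_j$.*

*(e) If the constant profile $1-x$ belongs to $\mathcal P_d$, then $\beta\le x$.*

*Proof.* For the $\nu$th pipeline and a test system $\tau$ on $I_n$, let $\mathcal R_j^\nu(\tau)$ be the set of profiles realized by level $j$ messages. It is nonempty and closed downwards. It is compact, because the fractions involved take finitely many values.

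The nonempty compact subsets of a cube form a compact space in the Hausdorff metric of the maximum norm. Partition this space into finitely many classes of diameter at most $1/\nu$. Start from a very large test system $\tau$, and color an embedding $f$ of $I_n$ by the classes of the sets $\mathcal R^\nu_j(\tau\circ f)$, $0\le j\le d$. Apply Fact A for each $n\le\nu$ in turn. We obtain a test system $\tau^\nu$ on $I_\nu$ such that, for each $j$ and each $n\le\nu$, the sets $\mathcal R_j^\nu(\tau^\nu\circ f)$ for all embeddings $f:I_n\to I_\nu$ are within $1/\nu$ of one another.

Pass to a subsequence along which $\mathcal R_j^\nu(\tau^\nu|_{I_n})$ converges to a set $\mathcal P_j(n)$, for all $j$ and $n$. These sets are compact and closed downwards. By the choice of $\tau^\nu$, if $u\in\mathcal P_j(M)$ and $f:I_n\to I_M$ is an embedding, then $u\circ f\in\mathcal P_j(n)$. Define
$$\mathcal P_j=\{u: u|_{I_n}\in\mathcal P_j(n)\text{ for all }n\}.$$
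Property (a) and the inclusion $\mathcal D\subseteq\mathcal P_0$ follow.

For (e), let $\varepsilon>0$. For large $\nu$ there are two conflicting sets and two data sets with the same estimate, each having at most $(x+\varepsilon)N$ points outside the respective set. Hence $m<(x+\varepsilon)N$.

For the remaining properties, let $F=\sum_{i\le R}\alpha_iu_i$ be a mixture of $\mathcal P_{j-1}$, and fix $n$. Take $\nu$ so large that $R/k_j\le 1/(3n)$, and that the realized sets on $I_n$ at levels $j-1$ and $j$ are within $1/(3n)$ of their limits. Choose a data set $X_i$ whose level $j-1$ message realizes $(u_i-\frac1{3n})_+$ on $I_n$.

Given $z$, cut $[0,k_j]$ into consecutive intervals $Q_1,\dots,Q_R$ of lengths $k_j\alpha_i(z)$. Let $X(z)$ be the data set whose $l$th group is the pointwise convex combination
$$\sum_i\operatorname{length}\big(Q_i\cap[l-1,l]\big)\,X_i\qquad(1\le l\le k_j).$$
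Then $X(z)$ is continuous in $z$, and all but at most $R$ of its groups are copies of some $X_i$.

Given a test set, replace each copy of $X_i$ by the data set with the same message that witnesses this test set. This does not change $\Phi_j(X(z))$. So the message $\Phi_j(X(z))$ realizes $(F(z)-\frac2{3n})_+$. A message that realizes several profiles realizes their supremum. Hence, for every nonempty set $C$ on which $\Phi_j(X(z))$ is constant,
$$\big(\sup\nolimits_CF-\tfrac1n\big)_+\Big|_{I_n}\in\mathcal P_j(n).$$

Taking a one-point parameter space proves (b). For $j<d$ the map $z\mapsto\Phi_j(X(z))$ is continuous. So we may take for $C=C_n$ an antipodal pair in (c), by the Borsuk–Ulam theorem, and a fiber given by (4) in (d). Pass to a subsequence along which $C_n$ converges in the Hausdorff metric to a set $C$, and along which the set $J$ in (4) is constant. Then $C$ is again an antipodal pair, or full outside $J$. Since $\sup_{C_n}F\to\sup_CF$ in each coordinate, $\sup_CF\in\mathcal P_j$. ∎

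### 2.4 The Exact Optimum for Monotone Pipelines

We measure ambiguity by the area under a convex curve. The next two lemmas are also used in Subsection 2.5.

**Staircases.** A *state* is a pair $(a,b)\in[0,1]^2$. An infinite sequence of states $\sigma=((a_t,b_t))_{t\ge1}$ defines a profile $[\sigma]$.

- In the line case, $[\sigma](t)=(1-a_t,1-b_t)$.
- In the tree case, write each word uniquely as $(01)^{t-1}v$, where $v$ does not begin with $01$. Its value is $1-a_t$ if $v$ is empty or $v=0$, and $1-b_t$ otherwise. So the $a_t$ describe the branch $0101\cdots$, and the $b_t$ describe the subtrees hanging from it.

In both cases $\sigma\mapsto[\sigma]$ is affine and turns coordinatewise infima into suprema. Passing to a subsequence of $\sigma$ amounts to composing $[\sigma]$ with an embedding.

A *list* $V$ is a finite sequence of states in which $a$ starts at $0$ and is nondecreasing, and $b$ is nonincreasing. Its *floor* $\eta$ is the last value of $b$. A *$V$-staircase* is a sequence of entries of $V$ with nondecreasing indices. Let $\mathcal S(V)$ be the family of profiles of infinite $V$-staircases.

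Let $V^n$ be $V$ with each entry repeated $n$ times. The first $n$ terms of any $V$-staircase form a subsequence of $V^n$. Hence
$$[\sigma]\text{ covers }\mathcal S(V)\text{ to precision }n\text{ if some subsequence of }\sigma\text{ is at most }V^n+1/n.\tag{5}$$

For $x\ge0$ define
$$\varphi_V(x)=\min\{b:(a,b)\in\operatorname{conv}V,\ a\le x\}-\eta,\qquad \operatorname{area}(V)=\int_0^\infty\varphi_V .$$
The function $\varphi_V$ is convex, nonincreasing and piecewise linear. Let $x_V$ be its first zero. The curve $\gamma_V(x)=(x,\eta+\varphi_V(x))$, $0\le x\le x_V$, is a polygonal path whose vertices form a subsequence of $V$.

**Lemma 2.** *Let $x_1(z)\le\dots\le x_M(z)$ be continuous functions with values in $[0,x_V]$, and put $x_t=x_M$ for $t>M$. Then $z\mapsto[(\gamma_V(x_t(z)))_t]$ is a mixture of $\mathcal S(V)$.*

*Proof.* Let $w_0,\dots,w_r$ be the vertices of $\gamma_V$, and let $\pi$ be the piecewise linear map that sends the abscissa of $w_i$ to $i$. For $\xi$ uniform in $[0,1)$, the sequence $(w_{\lfloor\pi(x_t)+\xi\rfloor})_t$ is a $V$-staircase with mean $(\gamma_V(x_t))_t$. There are finitely many possible outcomes. Each occurs on an interval of values of $\xi$ whose length is continuous in $z$. ∎

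**Lemma 3.** *Let $\varphi=\varphi_V$, $A=\operatorname{area}(V)$ and $\Gamma(x,y)=\int_x^y(\varphi(t)-\varphi(y))\,dt$.*

*(a) For $x\le y\le z$, we have $\sqrt{\Gamma(x,z)}\le\sqrt{\Gamma(x,y)}+\sqrt{\Gamma(y,z)}$.*

*(b) If $0=y_0<\dots<y_r$ and $\varphi(y_r)=0$, then*
$$\sum_{i=1}^r(y_i-y_{i-1})\varphi(y_i)\le\frac{r-1}rA,\qquad\sum_{i=1}^r(y_i-y_{i-1})\varphi(y_{i-1})\ge\frac{r+1}rA.$$

*(c) If $x>0$ and $A\le2x^2$, then $\varphi(x)\le x$.*

*Proof.* (a) With $\Delta=\varphi(y)-\varphi(z)$, we have $\Gamma(x,z)=\Gamma(x,y)+\Gamma(y,z)+(y-x)\Delta$. We may assume $\Delta>0$. Then $\varphi$ has a supporting line at $y$ of slope $-\kappa<0$, which gives
$$\Gamma(x,y)\ge\frac{\kappa(y-x)^2}2,\qquad\Gamma(y,z)\ge\frac{\Delta^2}{2\kappa}.$$
Hence $(y-x)\Delta\le2\sqrt{\Gamma(x,y)\Gamma(y,z)}$.

(b) Since $\Gamma(0,y_r)=A$, part (a) and Cauchy–Schwarz give $\sum_i\Gamma(y_{i-1},y_i)\ge A/r$. This is the first inequality. The average of the two sums is a trapezoid sum, which is at least $A$ by convexity. This gives the second.

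(c) By Jensen's inequality, $2x\varphi(x)\le\int_0^{2x}\varphi\le A$. ∎

**Theorem 2.** *Let $p=1$, fix positive widths $s_1,\dots,s_{d-1}$, and put $\beta^*=\frac12\prod_{j<d}\frac{s_j}{s_j+1}$.*

*(i) For all group sizes there is a continuous, monotone, translation equivariant pipeline with these widths such that $\hat g(E)\ge m$ whenever $m<\beta^*N$.*

*(ii) For every $\varepsilon>0$ there is a $k_0$ such that every continuous pipeline with these widths and with group sizes at least $k_0$ has $\hat g(E)\le(\beta^*+\varepsilon)N$.*

*In particular, $\beta^*$ is the optimal asymptotic breakdown point of continuous, monotone, translation equivariant pipelines.*

*Proof.* (i) We use the familiar merge and prune scheme [12, 15, 17]. A stage of width $s$ pools its $n$ input numbers and outputs those of ranks $\lceil in/(s+1)\rceil$, $1\le i\le s$. If $l$ outputs lie below a threshold, then at least $ln/(s+1)$ inputs do. The same holds above a threshold. So the fraction of numbers on either side grows by a factor at most $(s_j+1)/s_j$ at level $j$, where $s_d=1$. For $m<\beta^*N$ this gives (2) with $G=0$.

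(ii) If the claim fails, there is a sequence of pipelines as in the line case of Lemma 1 with $\beta>\beta^*$. We show by induction that for $0\le j<d$ there is a list $V_j$ with floor $0$ such that
$$\mathcal S(V_j)\subseteq\mathcal P_j,\qquad\operatorname{area}(V_j)\le\frac12\prod_{i=1}^j\Big(\frac{s_i}{s_i+1}\Big)^2.\tag{6}$$
For $j=0$ take $V_0=((0,1),(1,0))$, so that $\mathcal S(V_0)=\mathcal D$.

For the inductive step write $V=V_{j-1}$, $s=s_j$ and $\varphi=\varphi_V$. If $\operatorname{area}(V)=0$, keep $V$. Otherwise we encode signed partitions by points of a sphere, as in the Hobby–Rice theorem and in necklace splitting [4, 14].

For $z\in\mathbb R^{s+1}$ with $\sum_i|z_i|=1$, put $y_i=x_V(|z_1|+\dots+|z_i|)$ and $y_0=0$. On $[y_{i-1},y_i)$, let $\psi_z$ equal $y_{i-1}$ if $z_i<0$ and $y_i$ if $z_i>0$. The function $\psi_z$ is nondecreasing, and it depends continuously on $z$ in $L^1$. Cut $[0,x_V]$ into $M$ equal cells, and let $x_t(z)$ be the mean of $\psi_z$ on the $t$th cell. Lemma 2 gives a mixture $F$ of $\mathcal S(V)$. By Lemma 1(c), $\max(F(z),F(-z))\in\mathcal P_j$ for some $z$.

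If the $t$th cell lies in $[y_{i-1},y_i]$, then $x_t(z)$ and $x_t(-z)$ are the two endpoints of that interval. So this profile has at position $t$ the *corner* state $(y_{i-1},\varphi(y_i))$.

Let $M\to\infty$ along a subsequence on which the partitions converge. Discard the empty intervals of the limit and call the result $0=y_0<\dots<y_r=x_V$, where $r\le s+1$. Each of its corners is approximated at an unbounded number of positions. By (5) and Lemma 1(a), the list $V_j$ of these $r$ corners satisfies $\mathcal S(V_j)\subseteq\mathcal P_j$. Its floor is $0$.

If $r=1$, its area is $0$. Otherwise, note that $\varphi_{V_j}(y_{i-1})\le\varphi(y_i)$, and in particular $\varphi_{V_j}(y_{r-1})=0$. Both halves of Lemma 3(b) now give
$$\frac r{r-1}\operatorname{area}(V_j)\le\sum_{i=1}^{r-1}(y_i-y_{i-1})\varphi_{V_j}(y_{i-1})\le\sum_{i=1}^{r}(y_i-y_{i-1})\varphi(y_i)\le\frac{r-1}r\operatorname{area}(V).$$
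Since $(r-1)/r\le s/(s+1)$, this proves (6).

Finally, $\operatorname{area}(V_{d-1})\le2(\beta^*)^2$. By Lemma 3(c), some convex combination of the entries of $V_{d-1}$ is at most $(\beta^*,\beta^*)$. Constant sequences are staircases, so Lemma 1(a,b) places the constant profile $1-\beta^*$ in $\mathcal P_d$. Lemma 1(e) gives $\beta\le\beta^*$, a contradiction. ∎

*Remark 2.* Part (ii) is false with $g$ in place of $\hat g$. For $p=1$, Theorem 1 achieves the factor $(2s-1)/(2s)$ per level, which exceeds $s/(s+1)$ when $s\ge2$. So non-monotone pipelines are strictly more robust, and they require a separate argument.

### 2.5 The Optimal Rate for General Pipelines

We now work in the tree case. Here the constant profile $\theta$ describes a message that is consistent with a cluster of mass $\theta$ at every tested location. Our goal is to reach $\theta$ close to $1$. We organize the construction as a game, in which one round corresponds to one level.

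**Moves.** A *position* is a nonempty family of profiles. A *move* from a position $\mathcal F$ consists of an integer $r\ge0$ and a position $\mathcal G_J$ for each $J\subseteq\{1,\dots,r\}$, subject to the following condition.

> For every $n$ there is a mixture $F$ of $\mathcal F$ on $[0,1]^r$ such that, for all $J$ and all $C$ full outside $J$, the profile $\sup_CF$ covers $\mathcal G_J$ to precision $n$.

In a round, the attacker picks a move, the defender picks $J$, and the position becomes $\mathcal G_J$. A move with $r=0$ is *simple*. There is a simple move from $\mathcal F$ to $\mathcal G$ if, for every $n$, some member of $\operatorname{conv}\mathcal F$ covers $\mathcal G$ to precision $n$.

**Lemma 4.** *In the setting of Lemma 1, let $1\le j<d$ and $\mathcal F\subseteq\mathcal P_{j-1}$. For every move from $\mathcal F$ there is a $J$ with $|J|\le s_j$ and $\mathcal G_J\subseteq\mathcal P_j$.*

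*Proof.* Apply Lemma 1(d) to the mixture for each $n$. Some $J$ occurs for infinitely many $n$, and Lemma 1(a) applies to this $J$. ∎

**Combining Moves.** Let $u\oplus u'$ be the profile with value $0$ at the root, a copy of $u$ on the subtree at the word $0$, and a copy of $u'$ on the subtree at the word $1$.

For a finite sequence $\sigma$ of $l$ states, let $\sigma\triangleright u$ have a copy of $u$ on the subtree at $(01)^l$, and be defined like $[\sigma]$ elsewhere. For a list $W$, let $W\triangleright\mathcal F$ consist of all $\sigma\triangleright u$, where $\sigma$ is a finite $W$-staircase and $u\in\mathcal F$.

Given moves $\mathcal F\to(\mathcal G_J)$ and $\mathcal F'\to(\mathcal G'_{J'})$, the following are also moves.

- **(M1)** $\alpha+\kappa\mathcal F\to(\alpha+\kappa\mathcal G_J)$, for constants $\alpha,\kappa\ge0$ with $\alpha+\kappa\le1$. Use the mixture $\alpha+\kappa F$.
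- **(M2)** $\mathcal F\oplus\mathcal F'\to(\mathcal G_J\oplus\mathcal G'_{J'})$, with $r+r'$ coordinates. Use $F(z)\oplus F'(z')$, which is a mixture with product weights. Its supremum over $C$ depends only on the projections of $C$ to the two factors, and these are full outside $J$ and $J'$.
- **(M3)** $W\triangleright\mathcal F\to(W\triangleright\mathcal G_J)$. Use $W^n\triangleright F$. To cover $\sigma\triangleright u$ when $\sigma$ has at most $n$ terms, embed $\sigma$ as a subsequence of $W^n$ and cover $u$ in the final subtree. When $\sigma$ is longer, only its first $n$ terms matter on $I_n$.

The next move reduces the area in proportion to the number of coordinates the defender leaves free.

**Lemma 5.** *Let $V$ be a list of area $A>0$, and let $K\ge1$ be an integer. There is a move from $\mathcal S(V)$ with $r=K$ and outcomes $\mathcal S(V_J)$, where $V_J$ has the same floor as $V$ and*
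$$\operatorname{area}(V_J)\le\Big(1-\frac{K-|J|}{K^2}\Big)A.$$

*Proof.* Write $\gamma=\gamma_V$. Choose $0=y_0<\dots<y_K=x_V$ from left to right so that $\Gamma(y_{i-1},y_i)=A/K^2$ for $i<K$. By Lemma 3(a) and continuity this is possible, and $\Gamma(y_{K-1},y_K)\ge A/K^2$.

The list $V_J$ consists of $\gamma(y_0),\dots,\gamma(y_K)$, with the following states inserted between $\gamma(y_{i-1})$ and $\gamma(y_i)$. If $i\in J$, insert the vertices of $\gamma$ that lie between them. If $i\notin J$, insert their coordinatewise minimum. The area between the floor and the polygonal path through $V_J$ is $A-\sum_{i\notin J}\Gamma(y_{i-1},y_i)$. This is an upper bound for $\operatorname{area}(V_J)$.

It remains to give the mixture for precision $n$. For a large integer $\Lambda$, choose continuous nondecreasing functions $\psi_i:\mathbb R\to[y_{i-1},y_i]$ that equal $y_{i-1}$ on $(-\infty,0]$ and $y_i$ on $[\Lambda,\infty)$. We also require $\psi_i$ to take the abscissa of each intermediate vertex of $\gamma$ on an interval of length $n$.

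For $z\in[0,1]^K$, form a sequence of $K$ blocks of length $2\Lambda+3n$, followed by the constant state $\gamma(x_V)$. The $t$th state of block $i$ is
$$\gamma\big(\psi_i(t-n-(\Lambda+n)z_i)\big).$$
By Lemma 2 this defines a mixture of $\mathcal S(V)$.

For every $z$, block $i$ starts with $n$ copies of $\gamma(y_{i-1})$, contains $n$ copies of each intermediate vertex, and ends with $n$ copies of $\gamma(y_i)$. Its $n$ positions with $\Lambda+n<t\le\Lambda+2n$ carry $\gamma(y_i)$ when $z_i=0$, and $\gamma(y_{i-1})$ when $z_i=1$. So if $C$ is full outside $J$, the infimum of these sequences over $C$ has a subsequence that is at most $V_J^n$. Now apply (5). ∎

**Scores.** At *capacity* $K$, a round has *score* $(1-|J|/K)_+$. We say that $\theta$ is *$(K,T)$-forceable* if the attacker has a strategy that starts at $\mathcal D$, stops only at the position $\{\theta\}$, and keeps the total score at most $T$ throughout every play. The defender can prolong the play indefinitely only by choosing large sets $J$. If $\theta$ is $(K,T)$-forceable, then so is every smaller nonnegative constant, by lowering the outcome of the last move.

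**Lemma 6.**

*(a) The constant $1$ is $(1,1)$-forceable.*

*(b) If $\theta$ is $(K,T)$-forceable, then $\theta/2$ is $(2K,T+2)$-forceable.*

*(c) If $\theta\le\frac12$ is $(K,T)$-forceable, $0<\delta<\theta$, and $\ell\ge1$ is an integer, then $1-(1-\theta+\delta)^\ell$ is $\big(K,\ \ell\,(T+2K\ln\frac1\delta+3)\big)$-forceable.*

*Proof.* Let $e\in\mathcal D$ be the indicator of the branch $0101\cdots$. Every word of length $n$ is a subsequence of $(01)^n$. Therefore any profile that equals $1$ on all prefixes of $(01)^n$ covers $\mathcal D$ to precision $n$. In particular, $e$ covers $\mathcal D$ to every precision.

(a) There is a move from $\mathcal D$ with $r=1$, $\mathcal G_\emptyset=\{1\}$ and $\mathcal G_{\{1\}}=\mathcal D$. For precision $n$, choose for each word $v$ of length $n$ a branch beginning with $(01)^nv$. Let $F$ pass piecewise linearly through the indicators of these branches. Every $F(z)$ equals $1$ on the prefixes of $(01)^n$, and $\sup_{[0,1]}F$ equals $1$ on $(01)^nI_n$. So this is a move. The attacker repeats it until $J=\emptyset$. That round scores $1$, and all earlier rounds score $0$.

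(b) The profile $\frac12(e\oplus e)$ lies below an average of two point profiles. So there is a simple move from $\mathcal D$ to $\frac12(\mathcal D\oplus\mathcal D)$. Using (M1) and (M2), play the given strategy in both halves at once, until one half reaches $\{\theta\}$. A simple move then leads to $\{\theta/2\}$. The two simple moves score $2$ together. The other rounds score at most $T$ in total, because
$$\Big(1-\frac{|J|+|J'|}{2K}\Big)_+\le\frac12\Big(1-\frac{|J|}K\Big)_++\frac12\Big(1-\frac{|J'|}K\Big)_+ .$$

(c) The strategy has $\ell$ phases. A phase starts from a position containing $\mathcal S(V)$, where $V$ has floor $\eta>0$ and area at most $2\eta^2$. It ends in the same situation with the floor $\eta'=(1-\theta+\delta)\eta$. Initially $V=((0,1))$, so that $\eta=1$ and $\mathcal S(V)=\{e\}\subseteq\mathcal D$. Each phase has three steps.

*Step 1: reduce the area.* Repeat the move of Lemma 5 as long as the area exceeds $2\delta^2\eta^2$. A round with score $x$ multiplies the area by at most $1-x/K\le \exp(-x/K)$. So this step scores at most $2K\ln(1/\delta)+1$. Call the resulting list $V$ again.

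*Step 2: run the given strategy.* Let $(a,b)=\gamma_V(\min(\delta\eta,x_V))$. By Lemma 3(c),
$$a\le\delta\eta,\qquad\eta\le b\le(1+\delta)\eta.$$
Let $W$ be the list of the vertices of $\gamma_V$ with abscissa below $a$, followed by $(a,b)$. Consider the sequence $W^n$ followed by infinitely many copies of $(a,b)$. Its profile is $W^n\triangleright(1-b+(b-a)e)$, and by Lemma 2 it lies in $\operatorname{conv}\mathcal S(V)$. Hence there is a simple move to
$$W\triangleright\big(1-b+(b-a)\mathcal D\big).$$
Using (M1) and (M3), play the given strategy on $\mathcal D$. This leads to $W\triangleright\{1-b+(b-a)\theta\}$. The step scores at most $T+1$, and
$$1-b+(b-a)\theta=1-(1-\theta)b-\theta a\ \ge\ 1-\big((1-\theta)(1+\delta)+\theta\delta\big)\eta=1-\eta'.$$

*Step 3: lower the floor.* In the last phase, make a simple move to $\{1-\eta'\}$ and stop. Otherwise let $V'$ be $W$ followed by $(\eta',\eta')$. This is a list, since $a\le\eta'\le b$. By (5) there is a simple move to $\mathcal S(V')$.

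Over each $x\in[0,\eta']$, the height of the polygonal path through $V'$ above the new floor is at most $\varphi_V(x)+b-\eta'\le\varphi_V(x)+\theta\eta$. Also $\eta'\ge(\frac12+\delta)\eta\ge\max(2\delta,\theta)\,\eta$. Therefore
$$\operatorname{area}(V')\le2\delta^2\eta^2+\theta\eta\eta'\le2\eta'^2,$$
as the next phase requires.

Each phase scores at most $T+2K\ln(1/\delta)+3$. ∎

Part (b) doubles the capacity and halves the mass. Part (c) with $\ell=2$ recovers almost all of that mass. Alternating the two gives the main result.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $d,s,p\ge1$,*
$$\beta(d,s,p)\le2\exp\Big(-\frac{c\,d}{s\,\lambda(s)}\Big).$$

*Proof.* We first show by induction that $1/(h+1)$ is $(2^h,T_h)$-forceable, where $T_0=1$ and
$$T_{h+1}=2\Big(T_h+5+2^{h+2}\ln\big(8(h+1)^2\big)\Big).$$
The case $h=0$ is Lemma 6(a). For the step, put $\theta=1/(h+1)$. Apply Lemma 6(b), and then apply Lemma 6(c) to $\theta/2$ with $\delta=\theta^2/8$ and $\ell=2$. At capacity $2^{h+1}$, and with score at most $T_{h+1}$, this forces the constant
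$$1-\Big(1-\frac\theta2+\frac{\theta^2}8\Big)^2\ \ge\ \theta-\frac{\theta^2}2\ \ge\ \frac\theta{1+\theta}=\frac1{h+2}.$$
This completes the induction. Dividing the recurrence by $2^{h+1}$ and summing gives $T_h\le2^h(11+4h\ln(8h^2))$ for $h\ge1$.

Choose $h\ge1$ with $2s\le2^h<4s$, and put
$$T^*=T_h+2^{h+1}\ln(2h+2)+3,\qquad\ell=\Big\lfloor\frac{d-1}{2T^*}\Big\rfloor,\qquad x=\Big(1-\frac1{2h+2}\Big)^\ell .$$
We claim that $\beta(d,s,p)\le x$. We may assume that $\ell\ge1$ and $\beta(d,s,p)>0$. By Lemma 6(c) with $\theta=1/(h+1)$ and $\delta=\theta/2$, the constant $1-x$ is $(2^h,\ell T^*)$-forceable.

Apply the tree case of Lemma 1 to a sequence of pipelines with group sizes tending to infinity and $g(E)/N\to\beta(d,s,p)$. Let the attacker follow the forcing strategy from $\mathcal D\subseteq\mathcal P_0$. In each round $j\le d-1$, let the defender answer with the set $J$ of Lemma 4. Then the position after round $j$ lies in $\mathcal P_j$. Since $|J|\le s\le 2^{h-1}$, every round scores at least $\frac12$.

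The play must stop within $d-1$ rounds. Otherwise its score would already be at least $\ell T^*$, and one more round with $J=\emptyset$ would exceed that bound. Hence $1-x\in\mathcal P_j\subseteq\mathcal P_d$ for some $j$, and Lemma 1(e) proves the claim.

Finally, $\ell\ge d/(2T^*)-2$, so
$$x\le2\exp\Big(-\frac d{4(h+1)T^*}\Big),$$
and $(h+1)T^*=O(s\,h^2\log(h+1))=O(s\,\lambda(s))$. ∎

**Corollary 1.** *The bounds (1) hold. Moreover, fix $0<\beta_0<\frac12$ and let $d\ge2$. The least width $s$ with $\beta(d,s,p)\ge\beta_0$ satisfies*
$$\Omega\big(p+d/\lambda(d)\big)\le s\le p+O(d),$$
*with constants depending only on $\beta_0$.*

*Proof.* For $s\ge p$, Theorem 1 with $q_j=s-p$ gives
$$\beta(d,s,p)\ge\frac12\exp\Big(-\frac{d-1}{2(s-p)+1}\Big).$$
This yields the lower bound in (1) and the upper bound on $s$. Theorem 3 yields the upper bound in (1). It also shows that $s\lambda(s)=\Omega(d)$, and so $s=\Omega(d/\lambda(d))$.

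If $s<p$, the Borsuk–Ulam theorem gives a unit vector $x$ with $\Phi_1(x,\dots,x)=\Phi_1(-x,\dots,-x)$. Then $E(x,\dots,x)=E(-x,\dots,-x)$, which contradicts translation equivariance. So $s\ge p$. ∎

## 3 Applications

### 3.1 Application 1: Choosing What to Monitor

Consider the router scenario of [19], in which each router sends three numbers to a command center. The median of medians has breakdown point $1/4$. Suppose instead that the routers send their quartiles, and the center takes the median of everything it receives. By Theorem 2 the breakdown point is $3/8$. No three continuous statistics do better, as long as the final estimate is monotone and translation equivariant.

If monotonicity is not required, each router can send a center and two radii. Theorem 1 then gives a breakdown point of at least $5/12$.

### 3.2 Application 2: One More Number per Level

The three levels of medians used for temperatures in [19] have breakdown point $1/8$. The pipeline of Theorem 1 with one radius has breakdown point at least $\frac12(\frac34)^2=\frac9{32}$, which is more than two levels of medians retain. The same single radius gives the same guarantee for data of any dimension. With $d$ radii, a pipeline of any depth $d$ keeps a breakdown point of at least $\frac12e^{-1/2}>0.3$.

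### 3.3 Application 3: Approximate Medians on a Tree

Suppose the final estimate must lie between the $(\frac12-\varepsilon)$ and $(\frac12+\varepsilon)$ quantiles of the raw data. Then $\hat g(E)\ge(\frac12-\varepsilon)N-O(1)$. By Theorem 2, continuous messages of $s$ numbers can achieve this for all large group sizes only if
$$\Big(\frac s{s+1}\Big)^{d-1}\ge1-2\varepsilon .$$
Up to rounding of the ranks, this condition is also sufficient. For small $\varepsilon$ the required width is therefore $(1+o(1))\frac{d-1}{2\varepsilon}$. So the $O(d/\varepsilon)$ bound of [12] is optimal as a function of $d$ and $\varepsilon$, even among summaries that use arbitrary continuous arithmetic.

## 4 Discussion

The exponential loss found by Tang and Phillips is a property of composition itself. It affects every continuous, translation equivariant pipeline of bounded width. It can be avoided by forwarding about one extra number for each level of depth, and up to logarithmic factors nothing less will do.

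**The remaining gap.** Theorem 2 is exact, but the exponents in (1) differ by the factor $\lambda(s)$. We do not know whether some of this factor is real. A pipeline that keeps several centers at several scales might improve on Theorem 1, and we do not claim that its constants are optimal.

**Group sizes.** The constructions work for all group sizes. The upper bounds are asymptotic in the group sizes, like the product theorem of [19], and our compactness argument gives no explicit threshold. Some restriction is necessary, since a small data set fits into a single message.

**Overlapping groups.** The proof of Lemma 1 changes each group independently of the others, which requires the groups to be disjoint. Pipelines that route a data point through several groups are not covered by our upper bounds.

**Other estimation problems.** Our results concern location. The corresponding tradeoffs for regression and scatter, and under the larger equivariance groups studied in [5], remain open here.
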